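# Partially Injective Tree Patterns Capture the Weisfeiler–Leman Hierarchy on Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially injective homomorphisms were introduced by Schulz, Horváth, Welke, and Wrobel as a tractable pattern matching operator between homomorphism and subgraph isomorphism. We study how much the resulting binary feature vectors reveal about a graph when the size of the patterns is unrestricted. These features neither count nor use cyclic patterns. Nevertheless, we show that on connected graphs of maximum degree $\Delta$, the tree patterns whose edges and constraints have tree-width at most $k+\Delta$ determine the *number* of homomorphisms from *every* graph of tree-width at most $k$. Their separating power lies between that of the Weisfeiler–Leman tests of dimension $k$ and $k+\Delta$. For connected graphs of arbitrary degree, we give efficiently matchable tree patterns whose power lies between dimensions $k$ and $k+1$. We also ask when partial injectivity, with cyclic patterns allowed, decides subgraph isomorphism from connected graphs of bounded degree. Constant width suffices for targets of bounded path-width. For targets of tree-width three, logarithmic width is sufficient and, in the worst case, necessary.

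## 1 Introduction

Pattern-based graph classification represents a graph by the set of patterns that match it. What this representation retains depends on the matching operator. With homomorphism, the standard operator of inductive logic programming, all unlabeled bipartite graphs with an edge look alike. Subgraph isomorphism, the standard operator of graph mining, is NP-complete already for paths. Schulz, Horváth, Welke, and Wrobel [17] interpolate between the two by *partially injective homomorphisms*, which must separate only prescribed pairs of pattern vertices. Matching is polynomial if the edges and the prescribed pairs together form a graph of bounded tree-width. We call this tree-width the *width* of the pattern. In the experiments of [17], tree patterns of width three predicted molecular properties about as well as frequent subgraphs.

This raises the question of how expressive such feature spaces are. The usual yardstick in graph learning is the hierarchy of the $k$-dimensional Weisfeiler–Leman tests ($k$-WL) [1, 15]. Two graphs are $k$-WL equivalent iff they have the same number of homomorphisms from every graph of tree-width at most $k$ [4, 5]. The features of [17] appear much weaker: the patterns are trees, only the existence of a match is recorded, and no pattern can require that something is absent.

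Our main result is that on connected graphs these restrictions cost only a shift in the parameter. For maximum degree $\Delta$,

$$(k+\Delta)\text{-WL equivalent}\ \Longrightarrow\ \text{same tree patterns of width at most }k+\Delta\ \Longrightarrow\ k\text{-WL equivalent}.$$

For graphs with more than $k+\Delta$ vertices, this holds already for the patterns generated by the mining algorithm of [17]. The degree can be eliminated by handling constraints among siblings with bipartite matching. This gives a polynomial-time pattern language whose power on *all* connected graphs lies between $k$-WL and $(k+1)$-WL. It follows, for example, that tree patterns of width seven separate any two non-isomorphic connected unlabeled planar graphs of maximum degree four. Ordinary subtrees, in contrast, do not even separate a cycle from a path with the same number of vertices. Dropping injectivity constraints can thus *increase* expressive power.

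We then consider the order on feature vectors. If $H$ is a subgraph of $G$, then every pattern matching $H$ matches $G$. For connected $H$ of bounded degree and $G$ of bounded path-width, we prove the converse using only (possibly cyclic) patterns of constant width. On such targets the gap between partial and full injectivity therefore closes. For targets of bounded tree-width it does not, although subgraph isomorphism remains polynomial [13]. The width needed in the worst case for targets with $n$ vertices and tree-width three is $\Theta(\log n)$.

Our proofs build on two known ideas. The first comes from the Cantor–Bernstein type theorems for locally injective homomorphisms and universal covers [6, 7], which concern degree refinement, the lowest level of the hierarchy. The second is that in a connected graph with a distinguished vertex, counting neighbors is as good as counting globally [21]; see also [14]. The registers we use correspond to the state variables of graded hybrid logic, which was related to Weisfeiler–Leman tests in [18]. That logic has negation and can assert that a walk closes a cycle, while tree patterns can do neither. Its negation-free fragment without variables is studied in [20]. For the order on feature vectors we use existential pebble games [2, 12]. The number of variables needed to express subgraph isomorphism in full first-order logic is investigated in [19].

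Section 2 fixes the notation and Sect. 3 introduces tree patterns with bounded memory. The main result is proved in Sect. 4. Section 5 deals with subgraph isomorphism, and Sect. 6 discusses limitations and open problems.

## 2 Notions and Notation

Graphs are finite, non-empty, undirected, and simple. Their vertices and edges are labeled by a function $\ell$. We write $N(v)$ for the neighborhood of $v$ and $[k]$ for $\{1,\dots,k\}$. The *type* of a neighbor $y$ of $v$ is the pair $(\ell(vy),\ell(y))$. The *multiplicity* of a graph is the largest number of neighbors of one vertex that have a common type. It is at most the maximum degree. Homomorphisms preserve edges and labels, and subgraph isomorphisms are injective homomorphisms.

A *pattern* is a pair $(H,\mathcal C)$, where $H$ is a graph and $\mathcal C$ is a set of pairs of distinct vertices, called *constraints*. A *match* in $G$ is a homomorphism $\varphi$ from $H$ to $G$ with $\varphi(x)\ne\varphi(y)$ for all $xy\in\mathcal C$. The *width* of the pattern is the tree-width [16] of $H\langle\mathcal C\rangle=(V(H),E(H)\cup\mathcal C)$. If $H$ is a tree, we speak of a *tree pattern*. The set of tree patterns of width at most $K$ is denoted by $\mathcal L^K$. For a set $\mathcal P$ of patterns, $G\equiv_{\mathcal P}G'$ means that $G$ and $G'$ are matched by the same members of $\mathcal P$.

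The refinement operator of [17] generates the following subset $\mathcal R^K$ of $\mathcal L^K$. It contains all trees with at most $K+1$ vertices in which all non-adjacent pairs are constrained. A pattern with at least $K+1$ vertices is refined by choosing a $K$-clique of $H\langle\mathcal C\rangle$ and adding a new vertex. This vertex is joined to one vertex of the clique by an edge and to the others by constraints.

Let $\mathsf C^{m}$ be first-order logic with $m$ variables and counting quantifiers $\exists^{\ge i}$, with a unary predicate for each vertex label and a binary predicate for each edge label. For $k\ge1$ we write $G\equiv^{\mathrm{WL}}_kG'$ if $G$ and $G'$ satisfy the same sentences of $\mathsf C^{k+1}$. This holds iff $k$-WL does not distinguish the graphs [1], and iff they have the same number of homomorphisms from every graph of tree-width at most $k$ ([4, 5]; see [3] for relational structures). Our proofs use only the logical definition.

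A pattern of width at most $K$ can be written as a first-order sentence with $K+1$ variables [2]. Hence

$$G\equiv^{\mathrm{WL}}_KG'\ \Longrightarrow\ G\text{ and }G'\text{ are matched by the same patterns of width at most }K.\tag{1}$$

## 3 Tree Patterns with Bounded Memory

A graph of tree-width less than $\delta$ is $\delta$-colorable. Thus every unlabeled pattern of width less than $\delta$ matches the complete graphs on $\delta$ and on $\delta+1$ vertices. Patterns of bounded width therefore cannot reach even $1$-WL on graphs of unbounded degree. We remove this obstacle by allowing large cliques of constraints among siblings.

For a vertex $x$ of a rooted tree $H$, let $H_x$ be the subtree rooted at $x$. A tree pattern $(H,\mathcal C)$ has *memory* $k$ if $H$ can be rooted so that the following hold.

1. Every constraint joins two siblings, or a vertex and one of its ancestors.
2. The children of each vertex are partitioned into *groups*, and two siblings are constrained iff they belong to the same group.
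3. For each $x$, the set $M(x)$ of proper ancestors of $x$ that are constrained with some vertex of $H_x$ has at most $k$ elements.

We denote the set of these patterns by $\mathcal M^k$.

**Proposition 1.** *For fixed $k$, it can be decided in polynomial time whether a given pattern of $\mathcal M^k$ matches a given graph. Moreover, every pattern of $\mathcal M^k$ is expressible in $\mathsf C^{k+2}$.*

*Proof.* Call an assignment $\alpha:M(x)\cup\{x\}\to V(G)$ *feasible for $x$* if it extends to a homomorphism of $H_x$ satisfying the constraints inside $H_x$ and those between $H_x$ and $M(x)$. For a child $z$ of $x$ we have $M(z)\subseteq M(x)\cup\{x\}$. Let $S_z$ be the set of all $u\in N(\alpha(x))$ such that $\ell(\alpha(x)u)=\ell(xz)$ and $\alpha|_{M(z)}\cup\{z\mapsto u\}$ is feasible for $z$.

By conditions 1 and 2, $\alpha$ is feasible for $x$ iff it preserves the label of $x$, satisfies the constraints between $x$ and $M(x)$, and for every group $\Gamma$ of children of $x$ the family $(S_z)_{z\in\Gamma}$ has a system of distinct representatives. All feasible assignments can therefore be computed bottom-up by bipartite matching.

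By Hall's theorem, the last condition says that $|\bigcup_{z\in J}S_z|\ge|J|$ for all $J\subseteq\Gamma$. Each inequality is expressed by one counting quantifier, using a variable other than the at most $k+1$ variables for $M(x)\cup\{x\}$. By induction, feasibility is definable in $\mathsf C^{k+2}$. ∎

## 4 Separating Graphs by Tree Patterns

Throughout this section $k\ge1$ is fixed. We first give a local criterion for $k$-WL equivalence. We then show that equal feature vectors imply this criterion.

### 4.1 Stable Relations

A *configuration* of $G$ is a pair $(v,\bar a)$, consisting of a *head* $v\in V(G)$ and *registers* $\bar a\in V(G)^k$. For $I\subseteq[k]$, the tuple $\bar a[I\mapsto v]$ is obtained by replacing the entries indexed by $I$ with $v$. An equivalence relation $\approx$ on the configurations of two disjoint graphs is *stable* if $(v,\bar a)\approx(v',\bar a')$ implies:

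- **(S1)** $\ell(v)=\ell(v')$, and $v=a_i\iff v'=a'_i$ for all $i$;
- **(S2)** $(v,\bar a[I\mapsto v])\approx(v',\bar a'[I\mapsto v'])$ for all $I\subseteq[k]$;
- **(S3)** there is a type-preserving bijection $f:N(v)\to N(v')$ with $(y,\bar a)\approx(f(y),\bar a')$ for all $y\in N(v)$.

The next lemma is a version of the local-to-global principle of [14, 21]. Its last step is the argument behind Hella's bijective game [9].

**Lemma 1.** *Let $G$ and $G'$ be connected. If a stable relation relates a configuration of $G$ to a configuration of $G'$, then $G\equiv_k^{\mathrm{WL}}G'$.*

*Proof.* Let $(v,\bar a)\approx(v',\bar a')$ be configurations of $G$ and $G'$. We first show:

$(*)$ There is a bijection $\beta:V(G)\to V(G')$ with $(u,\bar a)\approx(\beta(u),\bar a')$ for all $u$.

Color $u\in V(G)$ by the class of $(u,\bar a)$, and $u'\in V(G')$ by the class of $(u',\bar a')$. By (S3) and connectivity, the same colors occur in both graphs. By (S3), all vertices of color $c$, in either graph, have the same number $d_{ce}$ of neighbors of color $e$. Let $n_c$ and $n'_c$ be the numbers of vertices of color $c$ in $G$ and $G'$. Double counting gives

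$$n_cd_{ce}=n_ed_{ec}\qquad\text{and}\qquad n'_cd_{ce}=n'_ed_{ec}.$$

So $n_c/n'_c=n_e/n'_e$ whenever an edge joins the colors $c$ and $e$. By connectivity, this ratio is the same for all colors. By (S1), the color of $a_1$ occurs only at $a_1$ and $a'_1$. The ratio is therefore $1$, which proves $(*)$.

Call a subset of $V(G)\times V(G')$ *good* if it is contained in $\{(v,v'),(a_1,a_1'),\dots,(a_k,a'_k)\}$ for some $(v,\bar a)\approx(v',\bar a')$. The empty set is good by assumption.

Every good set is a partial isomorphism. Indeed, by $(*)$ and (S1) we can move the heads to any pair $(a_i,a'_i)$, so it suffices to compare the head with a register. Vertex labels and equality are preserved by (S1). If $a_j\in N(v)$, then the bijection in (S3) maps $a_j$ to $a'_j$ by (S1). Thus $v'a'_j$ is an edge with the same label as $va_j$. The converse is symmetric.

Now let $Q$ be good with $|Q|\le k$. If $Q$ contains the pair of heads, then some register is not needed for its other pairs, and by (S2) we can copy the heads into that register. So we may assume that $Q$ consists of register pairs. By $(*)$, there is a bijection $\beta$ such that $Q\cup\{(u,\beta(u))\}$ is good for every $u$.

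It follows by induction that a formula of $\mathsf C^{k+1}$ has the same truth value under any two assignments of its free variables whose pairs form a good set. For $\exists^{\ge i}x\,\psi$, which has at most $k$ free variables, $\beta$ maps the witnesses in $G$ bijectively onto those in $G'$. The case of sentences gives the lemma. ∎

### 4.2 The Main Result

Patterns can enforce only a one-sided version of stability. For configurations $s=(v,\bar a)$ and $s'=(v',\bar a')$, define:

- $s\preceq_0s'$ iff $\ell(v)=\ell(v')$ and, for all $i$, $v\ne a_i$ implies $v'\ne a'_i$;
- $s\preceq_{r+1}s'$ iff $s\preceq_0s'$ and for every $I\subseteq[k]$ there is a type-preserving *injection* $f:N(v)\to N(v')$ with $(y,\bar a[I\mapsto v])\preceq_r(f(y),\bar a'[I\mapsto v'])$ for all $y\in N(v)$.

By induction, these relations form a decreasing sequence of preorders. On the configurations of finitely many graphs the sequence becomes constant. We denote its limit by $\preceq$, and write $s\approx s'$ if $s\preceq s'\preceq s$. Overwriting first $I$ and then $I'$ is the same as overwriting $I\cup I'$. Hence

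$$(v,\bar a)\preceq(v',\bar a')\ \Longrightarrow\ (v,\bar a[I\mapsto v])\preceq(v',\bar a'[I\mapsto v']).\tag{2}$$

Let $\langle v\rangle$ denote the configuration $(v,(v,\dots,v))$.

**Lemma 2.** *Let $G$ have multiplicity at most $\delta$, let $v\in V(G)$, and let $r\ge0$. There is a rooted pattern $U_r(v)\in\mathcal M^k\cap\mathcal L^{k+\delta}$ such that for all $G'$ and $v'\in V(G')$, some match of $U_r(v)$ sends the root to $v'$ iff $\langle v\rangle\preceq_r\langle v'\rangle$.*

*Proof.* We build a tree $H$ in which each vertex $x$ carries an *origin* $\pi(x)\in V(G)$ and a tuple $\bar z(x)\in V(H)^k$. The root $\rho$ has origin $v$ and tuple $(\rho,\dots,\rho)$. A vertex $x$ of depth less than $r$ has one child for each $I\subseteq[k]$ and each $y\in N(\pi(x))$. This child has origin $y$ and tuple $\bar z(x)[I\mapsto x]$. All labels are copied from the origins.

The children of $x$ with the same $I$ and the same type form a group and are pairwise constrained. In addition, each vertex $x$ is constrained with every entry $z_i(x)$ such that $\pi(z_i(x))\ne\pi(x)$.

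For $x'\in V(H_x)$, each entry of $\bar z(x')$ lies in $H_x$ or is an entry of $\bar z(x)$. So $M(x)$ consists of entries of $\bar z(x)$, and the pattern has memory $k$.

To bound the width, take a bag $\{x\}\cup\bar z(x)$ for each vertex $x$. For each group $\Gamma$ of children of $x$, with common tuple $\bar z$, take a bag $\{x\}\cup\Gamma\cup\bar z$. Place it below the bag of $x$ and above the bags of the members of $\Gamma$. This is a tree decomposition of $H\langle\mathcal C\rangle$ with bags of size at most $k+\delta+1$.

Finally, let $x$ have depth $r-j$ and let $\alpha:\{x\}\cup\bar z(x)\to V(G')$. The recursion for feasibility in the proof of Proposition 1 is, for this pattern, exactly the recursion defining $\preceq_j$. By induction on $j$, the restriction of $\alpha$ to $M(x)\cup\{x\}$ is feasible for $x$ iff

$$(\pi(x),\pi(\bar z(x)))\preceq_j(\alpha(x),\alpha(\bar z(x))).$$

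For $x=\rho$ this is the assertion. ∎

**Lemma 3.** *The relation $\approx$ is stable.*

*Proof.* Let $(v,\bar a)\approx(v',\bar a')$. Inequalities are preserved in both directions, which gives (S1). Property (S2) follows from (2).

For $I=\emptyset$ we obtain type-preserving injections $f:N(v)\to N(v')$ and $g:N(v')\to N(v)$. Both are therefore bijections, and $\sigma=g\circ f$ is a permutation of $N(v)$. For each $y\in N(v)$,

$$(y,\bar a)\preceq(f(y),\bar a')\preceq(\sigma(y),\bar a)\preceq(\sigma^2(y),\bar a)\preceq\cdots.$$

Some power of $\sigma$ is the identity, so this chain returns to $(y,\bar a)$. Thus $(y,\bar a)\approx(f(y),\bar a')$, which is (S3). ∎

The three lemmas yield our main theorem.

**Theorem 1.** *Let $k\ge1$ and let $G$ and $G'$ be connected graphs. Then*

$$G\equiv^{\mathrm{WL}}_{k+1}G'\ \Longrightarrow\ G\equiv_{\mathcal M^k}G'\ \Longrightarrow\ G\equiv^{\mathrm{WL}}_kG'.$$

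*If both graphs have multiplicity at most $\delta$, then also*

$$G\equiv^{\mathrm{WL}}_{k+\delta}G'\ \Longrightarrow\ G\equiv_{\mathcal L^{k+\delta}}G'\ \Longrightarrow\ G\equiv^{\mathrm{WL}}_kG'.$$

*Proof.* The left implications follow from Proposition 1 and (1). For the right ones, choose $r$ such that $\preceq_r$ equals $\preceq$ on the configurations of $G$ and $G'$.

For a vertex $v$ of either graph, $U_r(v)$ matches that graph by Lemma 2. By assumption it also matches the other one. So $\langle v\rangle\preceq\langle v'\rangle$ for some vertex $v'$ of the other graph. Choose $v\in V(G)\cup V(G')$ such that $\langle v\rangle$ is maximal among the configurations of this form. Then $\langle v\rangle\approx\langle v'\rangle$, and Lemmas 3 and 1 give $G\equiv_k^{\mathrm{WL}}G'$. ∎

Neither summand of the width $k+\delta$ can be omitted. The complete graphs in Sect. 3 show that width $\delta$ is necessary. By (1), the width must also grow with $k$, because no fixed dimension of WL separates all non-isomorphic connected graphs of maximum degree three [1].

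### 4.3 Maximally Constrained Patterns

The patterns $U_r(v)$ leave a vertex unconstrained with a register whenever their origins coincide. The algorithm of [17] cannot do so, since each new vertex must differ from all vertices of a $K$-clique. We show that its patterns suffice nonetheless.

**Theorem 2.** *Let $k,\delta\ge1$ and $K\ge k+\delta$. Let $G$ and $G'$ be connected graphs of multiplicity at most $\delta$, each with more than $K$ vertices. If $G\equiv_{\mathcal R^K}G'$, then $G\equiv_k^{\mathrm{WL}}G'$.*

*Proof.* A *state* is a tuple $s=(s_0,\dots,s_K)$ of distinct vertices of one of the two graphs. A *move* is a triple $(i,j,\theta)$ of indices $i\ne j$ and a type $\theta$. A *result* of this move at $s$ is a state obtained by replacing $s_i$ with a neighbor of $s_j$ of type $\theta$. This neighbor may be $s_i$ itself.

Let $s\le_0s'$ iff $\ell(s_i)=\ell(s'_i)$ for all $i$. Let $s\le_{r+1}s'$ iff $s\le_0s'$ and, for every move and each of its results $t$ at $s$, the same move has a result $t'$ at $s'$ with $t\le_rt'$. These preorders decrease to a limit $\le$. We write $s\simeq s'$ if $s\le s'\le s$.

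*Step 1: Some state of $G$ is $\simeq$-equivalent to a state of $G'$.* Choose a subtree $\tau$ of $G$ with $K+1$ vertices and number them $0,\dots,K$. Call a state *initial* if it is a subgraph isomorphism from $\tau$. Fix $r$ such that $\le_r$ equals $\le$.

For an initial state $s$, we construct a pattern together with tuples of its vertices, each of which has a state as its origin. Begin with $\tau$ and all constraints. Its vertex tuple has depth $0$ and origin $s$. Let $\bar x$ be a tuple of depth less than $r$ with origin $t$. For every move $(i,j,\theta)$ and each of its results $t^*$ at $t$, add a new neighbor $u$ of $x_j$ of type $\theta$, constrained with all $x_l$ for $l\notin\{i,j\}$. Replacing $x_i$ by $u$ gives a tuple of the next depth, with origin $t^*$.

Every tuple is a clique of edges and constraints. So each addition is a refinement step, and the pattern lies in $\mathcal R^K$. By induction on the remaining depth, it matches one of the two graphs iff that graph has an initial state $s'$ with $s\le_r s'$. Hence every initial state of either graph lies below an initial state of the other. A maximal initial state gives the required pair.

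*Step 2: If $s\simeq s'$ and a sequence of moves has a result at $s$, then it has results $t$ at $s$ and $t'$ at $s'$ with $t\simeq t'$.* Let $R$ and $R'$ be the two sets of results. Each member of either set lies below a member of the other. A maximal element of $R\cup R'$ gives the pair.

*Step 3: Neighborhoods can be aligned.* Let $s\simeq s'$, let $J$ be a set of at most $k+1$ indices, let $j\in J$, and let $\theta$ be a type. Let $Y_J$ be the set of neighbors of $s_j$ of type $\theta$ that lie outside $\{s_l:l\in J\}$. Define $Y'_J$ likewise for $s'$. We claim that there are states $t\simeq t'$, agreeing with $s$ and $s'$ on $J$, and an index set $D$ on which $t$ enumerates $Y_J$ and $t'$ enumerates $Y'_J$. In particular, $|Y_J|=|Y'_J|$.

By symmetry, assume $d=|Y_J|\ge|Y'_J|$. Since $d\le\delta\le K+1-|J|$, we can choose a set $D$ of $d$ indices outside $J$ that contains every $i$ with $s_i\in Y_J$. Consider the moves $(i,j,\theta)$ for $i\in D$, in any order. This sequence has a result at $s$: keep the entries that already lie in $Y_J$, and put the other vertices of $Y_J$ at the other indices of $D$.

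Take results $t\simeq t'$ by Step 2. On $D$, the state $t$ has $d$ distinct entries from $Y_J$, and $t'$ has $d$ distinct entries from $Y'_J$. This proves the claim.

*Step 4: A stable relation.* Write $(v,\bar a)\sim(v',\bar a')$ if there are states $s\simeq s'$ and indices $j_0,\dots,j_k$, not necessarily distinct, with

$$(v,a_1,\dots,a_k)=(s_{j_0},\dots,s_{j_k})\quad\text{and}\quad(v',a'_1,\dots,a'_k)=(s'_{j_0},\dots,s'_{j_k}).$$

This relation is symmetric. It is reflexive because both graphs have more than $K$ vertices. It satisfies (S1) because states have distinct entries, and (S2) by changing indices.

For (S3), apply Step 3 with $J=\{j_0,\dots,j_k\}$ and $j=j_0$ to each type. The map $t_i\mapsto t'_i$, $i\in D$, defines $f$ on the neighbors of that type outside the registers. The states $t,t'$ witness $(y,\bar a)\sim(f(y),\bar a')$.

To treat a register $a_l$, compare the cardinalities in Step 3 for $J=\{j_0\}$ and $J=\{j_0,j_l\}$. They show that $a_l$ is a neighbor of $v$ of type $\theta$ iff $a'_l$ is a neighbor of $v'$ of type $\theta$. In that case set $f(a_l)=a'_l$, with $s,s'$ as witnesses.

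Properties (S1)–(S3) pass to the transitive closure of $\sim$, by composing bijections. This closure is thus stable. Step 1 and Lemma 1 complete the proof. ∎

The assumption on the number of vertices is needed. For $3\le n\le K$, the path and the cycle on $n$ vertices are matched by the same patterns of $\mathcal R^K$.

### 4.4 Consequences for the Feature Space

Every unlabeled planar graph is identified by $3$-WL [10]. More generally, for every proper minor-closed class there is a $k$ such that $k$-WL identifies its members [8]. Theorem 1 transfers these results to binary tree features.

**Corollary 1.** *Two non-isomorphic connected unlabeled planar graphs are separated by a pattern of $\mathcal M^3$. If their maximum degree is at most $\Delta$, they are separated by a pattern of $\mathcal L^{\Delta+3}$. The same holds in every proper minor-closed class, with $3$ replaced by a constant depending on the class.*

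On a given dataset, few features and a linear model suffice.

**Corollary 2.** *Fix $k\ge1$. For every finite set $\mathcal D$ of connected graphs there are patterns $P_G\in\mathcal M^k$, $G\in\mathcal D$, such that every function $\mathcal D\to\mathbb R$ that is constant on $k$-WL classes is a linear combination of their binary features. The feature matrix is computable in polynomial time, without constructing the patterns. If all graphs have multiplicity at most $\delta$, the patterns have width at most $k+\delta$.*

*Proof.* There are polynomially many configurations. Hence $\preceq_r$ reaches its limit after polynomially many rounds, each computable by bipartite matching. Fix such an $r$. For each $G$ pick a vertex $v_G$ and put $P_G=U_r(v_G)$. By Lemma 2, the feature matrix can be read off from $\preceq$.

Write $G\trianglelefteq G'$ if $P_G$ matches $G'$, that is, if $\langle v_G\rangle\preceq\langle v'\rangle$ for some $v'\in V(G')$. In this case, move the head along a path to any $u\in V(G)$ and apply (2) with $I=[k]$. We obtain $\langle u\rangle\preceq\langle u'\rangle$ for some $u'\in V(G')$. Consequently $\trianglelefteq$ is a preorder and, as in the proof of Theorem 1, mutually related graphs are $k$-WL equivalent.

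The features are constant on the equivalence classes of $\trianglelefteq$. On representatives of these classes, listed in a linear extension, the feature matrix is triangular with unit diagonal. The features therefore span all functions that are constant on these classes. ∎

## 5 Recovering Subgraph Isomorphism

So far we have compared feature vectors for equality. We now compare them by inclusion, and we allow patterns that are not trees. Write $H\sqsubseteq_KG$ if every pattern of width at most $K$ that matches $H$ also matches $G$. This holds whenever $H$ is subgraph isomorphic to $G$. We ask for which $K$ the converse is true.

A *$K$-strategy* from $H$ to $G$ is a non-empty family of partial maps from $V(H)$ to $V(G)$, called *positions*, with the following properties:

- each position $p$ has size $|p|\le K+1$ and is a subgraph isomorphism from $H[\operatorname{dom}p]$ to $G$;
- every restriction of a position is a position;
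- for each position $p$ with $|p|\le K$ and each $x\in V(H)$, some position extends $p$ and is defined on $x$.

By [2, 12], Duplicator wins the existential $(K+1)$-pebble game from a finite structure $A$ to a finite structure $B$ iff every structure of tree-width at most $K$ with a homomorphism to $A$ has one to $B$. For fixed $K$ this is decidable in polynomial time. We apply this to $H$ and $G$, both expanded by the inequality relation. It shows that *$H\sqsubseteq_KG$ iff there is a $K$-strategy from $H$ to $G$*. In particular, for fixed $K$, $\sqsubseteq_K$ is a polynomial-time matching operator on arbitrary graphs.

### 5.1 Bounded Path-Width: A Positive Result

Fix a connected graph $H$ and a $K$-strategy from $H$ to $G$. An *extension* of a position always means a position containing it. An edge $xy$ of $H$ *crosses* a set $A\subseteq V(G)$ under a position $q$ if $x,y\in\operatorname{dom}q$ and exactly one of $q(x),q(y)$ lies in $A$.

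A position $p$ *seals* $A$ if $1\le|p|\le K-1$ and every edge that crosses $A$ under an extension of $p$ has both ends in $\operatorname{dom}p$.

**Lemma 4.** *If $p$ seals $A$, there is a unique set $X(p,A)\subseteq V(H)$ such that for all extensions $q$ of $p$ and all $x\in\operatorname{dom}q$, we have $q(x)\in A$ iff $x\in X(p,A)$.*

*Proof.* Only vertices $x\notin\operatorname{dom}p$ need an argument. Fix a path $x=x_0,\dots,x_m$ in $H$ that meets $\operatorname{dom}p$ exactly in $x_m$. Start from the restriction of $q$ to $\operatorname{dom}p\cup\{x_0\}$. Repeatedly extend it to $x_{i+1}$ and drop $x_i$. No edge of the path crosses $A$ in this process, so $q(x)\in A$ iff $p(x_m)\in A$. This condition is independent of $q$. Uniqueness holds because $p$ extends to every vertex. ∎

An extension of $p$ of size at most $K-1$ also seals $A$ and defines the same set. Suppose that $p$ seals both $A$ and $A'$, where $A\subseteq A'$. Then $X(p,A)\subseteq X(p,A')$. We call $p$ *realizable on* $(A,A')$ if there is a subgraph isomorphism from $H[X(p,A')\setminus X(p,A)]$ to $G[A'\setminus A]$ that agrees with $p$ where both are defined.

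**Lemma 5.**

*(a) If $p$ seals $A$ and $A'=A\cup\{v\}$, then $p$ is realizable on $(A,A')$.*

*(b) Let $B_0\subseteq\dots\subseteq B_r$. For each $s$, let $q_s$ be an extension of $p$ sealing $B_s$, where $q_0=q_r=p$. Suppose that each $q_{s-1}\cup q_s$ is a position of size at most $K-1$ that is realizable on $(B_{s-1},B_s)$. Then $p$ is realizable on $(B_0,B_r)$.*

*Proof.* (a) Every extension of $p$ defined on a vertex of $X(p,A')\setminus X(p,A)$ maps it to $v$. Since $p$ extends injectively to any two vertices, there is at most one such vertex. Map it to $v$.

(b) The sets $X_s=X(q_s,B_s)$ increase with $s$, because $q_{s-1}\cup q_s$ seals both $B_{s-1}$ and $B_s$. Let $\psi$ be the union of the given subgraph isomorphisms. Their domains $X_s\setminus X_{s-1}$ are disjoint, and so are their images. Hence $\psi$ is injective, and it agrees with $p$.

It remains to check an edge $xy$ with $x\in X_s\setminus X_{s-1}$, $y\in X_t\setminus X_{t-1}$, and $s<t$. For $s\le l<t$, this edge crosses $B_l$ under any extension of $q_l$ to $x$ and $y$. So $x,y\in\operatorname{dom}q_l$. Consecutive positions agree, and therefore $\psi(x)=q_s(x)$ and $\psi(y)=q_{t-1}(y)=q_s(y)$. Since $q_s$ preserves the edge and its label, so does $\psi$. ∎

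To apply the lemma, we must seal many sets with small positions. The difficulty is that dropping vertices from a position may allow new crossings. We avoid this by treating first the sets with the largest possible number of crossing edges.

**Theorem 3.** *Let $H$ be connected with maximum degree at most $\Delta$, and let $G$ have $n$ vertices. Suppose that*

*(a) $G$ has path-width at most $w$ and $K\ge2w\Delta(w\Delta+1)+2$, or*

*(b) $G$ has tree-width at most $w$ and $K\ge(w+1)(\Delta+1)(\lfloor\log_2n\rfloor+1)+2$.*

*Then $H\sqsubseteq_KG$ iff $H$ is subgraph isomorphic to $G$.*

*Proof.* Suppose that $H\sqsubseteq_KG$ and fix a $K$-strategy. Any position of size one seals $\emptyset$ and $V(G)$. It suffices to show that it is realizable on $(\emptyset,V(G))$.

(a) Path-width equals vertex separation number [11]. So $V(G)$ can be ordered such that, for each $l$, at most $w$ vertices of the prefix $A_l$ of length $l$ have a neighbor outside $A_l$. Under any position, at most $w\Delta$ edges then cross $A_l$. We prove the following by induction on $m$.

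*Claim.* Let $i<j$, and let $p$ seal $A_i$ and $A_j$, with $|p|+2m(m-1)\le K-1$. Suppose that for all $l$ with $i<l<j$, fewer than $m$ edges cross $A_l$ under every extension of $p$. Then $p$ is realizable on $(A_i,A_j)$.

For $m=0$ the hypothesis forces $j=i+1$, and Lemma 5(a) applies. Now let $p$ satisfy the hypothesis for $m+1$. Put $l_0=i$ and $q_0=p$. Given $l_s<j$ and $q_s$, look for the least $l$ with $l_s<l<j$ such that $m$ edges cross $A_l$ under some extension $q$ of $q_s$.

- If it exists, put $l_{s+1}=l$. Let $q_{s+1}$ be the restriction of $q$ to $\operatorname{dom}p$ and the ends of these $m$ edges.
- Otherwise, put $l_{s+1}=j$ and $q_{s+1}=p$, and stop.

In both cases $q_s\cup q_{s+1}$ is a position of size at most $|p|+4m$, and

$$|p|+4m+2m(m-1)=|p|+2(m+1)m\le K-1.$$

Moreover, $q_{s+1}$ seals $A_{l_{s+1}}$. In the first case this holds because a further crossing edge would give $m+1$ crossing edges under an extension of $p$.

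By the choice of $l_{s+1}$, fewer than $m$ edges cross $A_l$ under every extension of $q_s\cup q_{s+1}$, for all $l$ with $l_s<l<l_{s+1}$. By induction, $q_s\cup q_{s+1}$ is realizable on $(A_{l_s},A_{l_{s+1}})$. Lemma 5(b) now proves the claim. Part (a) is the case $i=0$, $j=n$, $|p|=1$, and $m=w\Delta+1$.

(b) We show by induction on $d$ that $p$ is realizable on $(A,A')$ whenever it seals both sets, $R=A'\setminus A$ satisfies $0<|R|<2^d$, and $|p|+d(w+1)(\Delta+1)\le K-1$. For $d=1$ this is Lemma 5(a).

For $d>1$, choose $S\subseteq R$ with $|S|\le w+1$ such that each component of $G[R]-S$ has at most $|R|/2$ vertices [16]. As long as possible, extend $p$ by a new vertex mapped into $S$. Then extend it to all neighbors of the vertices mapped into $S$. The resulting position $q$ satisfies $|q|\le|p|+(w+1)(\Delta+1)$, and none of its extensions maps a new vertex into $S$.

Form a chain from $A$ to $A'$ by adding the vertices of $S$ and the components of $G[R]-S$, one at a time. An edge crossing a set of this chain crosses $A$ or $A'$, or has an end mapped into $S$. So $q$ seals every set of the chain. It is realizable on each consecutive pair, by Lemma 5(a) or by induction. By Lemma 5(b) it is realizable on $(A,A')$, and hence so is $p$. Finally, take $d=\lfloor\log_2n\rfloor+1$. ∎

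### 5.2 Bounded Tree-Width: A Negative Result

The logarithm in Theorem 3(b) cannot be avoided. The example below encodes a pigeonhole principle. It also shows that Theorem 1 needs both inclusions between the feature vectors: one inclusion does not even imply the corresponding inequality between the numbers of vertices.

**Theorem 4.** *For every $K\ge1$ there are an unlabeled tree $H$ of maximum degree three and a connected unlabeled graph $G$ of maximum degree at most four and tree-width at most three such that $H\sqsubseteq_KG$ and*

$$|V(G)|=|V(H)|-1<(K+3)\,2^{K+1}.$$

*Proof.* Let $d=K+1$ and let $T$ be the complete binary tree of height $d$. Write $h(u)$ for the height of a node, with leaves at height $0$. The tree $H$ is obtained from $T$ by attaching to each leaf $\lambda$ a path $\lambda^1,\dots,\lambda^d$, called its *tail*.

The graph $G$ also contains $T$. Put $\hat\lambda=\lambda$ for each leaf. For each internal node $u$, add a path $u^{h(u)},\dots,u^d$ and, unless $u$ is the root, a vertex $\hat u$. For each child $b$ of $u$, join $\hat b$ to $u^{h(u)}$ and, if it exists, to $\hat u$. Then $G$ is connected and has maximum degree at most four.

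For an internal node $u$ with children $b$ and $c$, take the bag $B_u=\{u,\hat u,\hat b,\hat c\}$, omitting $\hat u$ at the root. Attach to it the bag $\{\hat b,\hat c,u^{h(u)}\}$, followed by the edges of the path of $u$ as bags. Also attach the bags $\{u,b,\hat b\}$ and $\{u,c,\hat c\}$, followed by $B_b$ and $B_c$ if the children are internal. This is a tree decomposition of width at most three.

Assign level $j$ to the new vertices $u^j$, and to the new vertices $\hat u$ with $h(u)=j$. There are $2^d-2^{d-j}$ vertices of the first kind. There are $2^{d-j}$ of the second kind if $j<d$, and none if $j=d$. Thus $G$ has $d2^d-1$ vertices outside $T$, while $H$ has $d2^d$. This gives the stated sizes.

It remains to construct a $K$-strategy. A *selector* $\sigma$ chooses one child of each internal node. Following $\sigma$ from the root passes through $d$ internal nodes, the *trunk*, and ends at the *lost* leaf. Every other leaf $\lambda$ has an *exit*, its lowest ancestor at which $\sigma$ points away from $\lambda$. Each internal node is the exit of exactly one leaf, namely the one reached by following $\sigma$ from its unselected child.

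Define $g_\sigma$ on $H$ without the tail of the lost leaf. It is the identity on $T$. For a leaf $\lambda$ with exit $u$, let $u_j$ be its ancestor of height $j$, and put

$$g_\sigma(\lambda^j)=\hat u_j\quad\text{for }j<h(u),\qquad g_\sigma(\lambda^j)=u^j\quad\text{for }j\ge h(u).$$

This map preserves edges. It is injective, since a new vertex $\hat v$ is used only by the leaf reached by following $\sigma$ from $v$, and the path of $u$ is used only by the leaf with exit $u$.

As positions, take all restrictions of the maps $g_\sigma$ to at most $d$ vertices. To check the extension property, let $p\subseteq g_\sigma$ with $|p|<d$, and let $x\in V(H)$. We may assume that $x$ lies in the tail of the lost leaf $\lambda$.

The $d$ trunk nodes are the exits of $d$ distinct leaves. So some trunk node $u$ is the exit of a leaf $\mu$ whose tail avoids $\operatorname{dom}p$. Let $\sigma'$ be obtained by switching the choice at $u$. Under $\sigma'$, the leaf $\mu$ is lost and $\lambda$ has exit $u$. Every other leaf keeps its exit, because either it is not below $u$ or its exit is strictly below $u$. Hence $g_{\sigma'}$ contains $p$ and is defined on $x$. ∎

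## 6 Concluding Remarks

On connected graphs, the existence of partially injective homomorphisms from trees carries the information of the Weisfeiler–Leman hierarchy. The shift is at most the multiplicity for patterns of bounded width, and at most one for patterns of bounded memory. With cyclic patterns, constant width also recovers subgraph isomorphism from connected graphs of bounded degree into targets of bounded path-width. It fails to do so in general for targets of tree-width three.

These results concern expressive power with frequency threshold one and no bound on the pattern size. The separating patterns we construct can be exponentially large, although their features can be computed in polynomial time. The theorems therefore give no guarantee for the small frequent patterns used in the experiments of [17]. It is open on which graph classes separating patterns of polynomial size exist. We also do not know whether the width $k+\delta$ in Theorem 1 can be lowered to $\max(k,\delta)+O(1)$, or whether the quadratic dependence on $w\Delta$ in Theorem 3(a) is necessary.

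## References

1. J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.
2. V. Dalmau, P. G. Kolaitis, and M. Y. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. In *Proc. CP*, pp. 310–326, 2002.
3. A. Dawar, T. Jakl, and L. Reggio. Lovász-type theorems and game comonads. In *Proc. LICS*, 2021.
4. H. Dell, M. Grohe, and G. Rattan. Lovász meets Weisfeiler and Leman. In *Proc. ICALP*, 2018.
5. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 64(4):330–342, 2010.
6. J. Fiala and J. Maxová. Cantor–Bernstein type theorem for locally constrained graph homomorphisms. *European J. Combinatorics*, 27(7), 2006.
7. J. Fiala, D. Paulusma, and J. A. Telle. Locally constrained graph homomorphisms and equitable partitions. *European J. Combinatorics*, 29(4):850–880, 2008.
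8. M. Grohe. Fixed-point definability and polynomial time on graphs with excluded minors. *J. ACM*, 59(5), 2012.
9. L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129(1):1–19, 1996.
10. S. Kiefer, I. Ponomarenko, and P. Schweitzer. The Weisfeiler–Leman dimension of planar graphs is at most 3. *J. ACM*, 66(6), 2019.
11. N. G. Kinnersley. The vertex separation number of a graph equals its path-width. *Information Processing Letters*, 42(6):345–350, 1992.
12. P. G. Kolaitis and M. Y. Vardi. On the expressive power of Datalog: tools and a case study. *J. Computer and System Sciences*, 51(1):110–134, 1995.
13. J. Matoušek and R. Thomas. On the complexity of finding iso- and other morphisms for partial k-trees. *Discrete Mathematics*, 108:343–364, 1992.
14. C. Morris, G. Rattan, and P. Mutzel. Weisfeiler and Leman go sparse: towards scalable higher-order graph embeddings. In *Proc. NeurIPS*, 2020.
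15. C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. In *Proc. AAAI*, 2019.
16. N. Robertson and P. D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *J. Algorithms*, 7(3):309–322, 1986.
17. T. H. Schulz, T. Horváth, P. Welke, and S. Wrobel. Mining tree patterns with partially injective homomorphisms. In *Proc. ECML PKDD*, 2018.
18. A. Soeteman and B. ten Cate. Logical expressiveness of graph neural networks with hierarchical node individualization. In *Proc. NeurIPS*, 2025. arXiv:2506.13911.
19. O. Verbitsky and M. Zhukovskii. The descriptive complexity of subgraph isomorphism without numerics. arXiv:1607.08067, 2016.
20. P. A. Wałęga and B. Cuenca Grau. Structural preservation and the logical expressiveness of graph neural networks. arXiv:2606.17882, 2026.
21. B. Zhang, G. Feng, Y. Du, D. He, and L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler–Lehman tests. In *Proc. ICML*, 2023.
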